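\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\F}{\mathcal F}
\newcommand{\Lf}{\mathcal L}
\newcommand{\T}{\mathcal T}
\newcommand{\dL}{d_{\mathcal L}}
\newcommand{\Wm}{\overline W}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On Optimal Transport along Arbitrary Foliations}
\author{Claude}
\date{Autonomous unpublished manuscript}

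\begin{abstract}
Ledesma, Possobon and Rodrigues proved that the quadratic cost of transport along a foliation with a standard Borel leaf space is an integral of costs computed on the individual leaves. We prove such a formula for every $C^1$ foliation of every Riemannian manifold. The conditional measures on a leaf may now be infinite, and the integrand is an explicit cost per unit mass that depends only on the leaf and these two measures. No amenability, invariant transverse measure or completeness is assumed. We show that optimal plans exist if the leaf space is standard or if bounded subsets of leaves are totally bounded, and that they need not exist in general. Finally, we compute the dynamical cost on an arbitrary manifold, and find that the foliated Benamou-Brenier formula holds exactly when completing all the leaves adds at most one point.
\end{abstract}

\maketitle

\section{Introduction}

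When mass may move only along the leaves of a foliation, one expects the transport problem to split into separate problems, one for each leaf. Ledesma, Possobon and Rodrigues \cite{LPR26} confirmed this for \emph{Borel foliations}, those whose leaves are the fibers of a Borel map $\pi:X\to X^*$ to a standard Borel space. As they point out, this hypothesis already excludes the irrational linear foliations of the torus and the invariant foliations of hyperbolic toral automorphisms. Their main statements on optimal plans and on the dynamical formulation also assume that $X$ is complete. In this paper we drop both hypotheses.

The difficulty can be pictured as follows. Seen from inside a recurrent leaf, the two measures typically have infinite mass, so the total cost has to be replaced by a cost per unit mass. One cannot simply average the cheapest coupling on the leaf. If the leaf branches like a tree, a coupling can draw mass from infinity in a way that no global plan can imitate (Example \ref{ex:tree}). We shall instead solve on each leaf a pair of equations in which the influence of distant points is damped.

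Let $\F$ be a $C^1$ foliation of a Riemannian manifold $X$, and let $\Lf_x$ be the leaf through $x$. Write $\dL$ for the intrinsic distance of the leaves, with the value $+\infty$ between different leaves. Let $\Pi(\mu,\nu)$ be the set of couplings of $\mu$ and $\nu$. Those concentrated on $E:=\{\dL<+\infty\}$ are the \emph{foliated plans}, and form the set $\Pi_\F(\mu,\nu)$. As in \cite{LPR26}, put
\[
W_{2,\F}^2(\mu,\nu):=\inf_{\gamma\in\Pi_\F(\mu,\nu)}\int \dL^2\,d\gamma=\inf_{\gamma\in\Pi(\mu,\nu)}\int \dL^2\,d\gamma .
\]
A set is \emph{saturated} if it is a union of leaves, and two measures are \emph{compatible} if they agree on all saturated Borel sets. We use disintegration in the following form.

\begin{theorem}[\cite{Rok52}]\label{thm:dis}
Let $p:Y\to Z$ be a Borel map between standard Borel spaces and let $m$ be a finite measure on $Y$. There is an essentially unique Borel family of probability measures $m^{[z]}$, concentrated on $p^{-1}(z)$ for $p_*m$-almost every $z$, with $m=\int m^{[z]}\,d(p_*m)(z)$.
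\end{theorem}

For a Borel foliation and compatible $\mu,\nu\in\mathscr P(X)$, the decomposition in \cite{LPR26} reads
\begin{equation}\label{eq:LPR}
W_{2,\F}^2(\mu,\nu)=\int_X W_{2,\Lf_x}^2\bigl(\mu^{[\pi(x)]},\nu^{[\pi(x)]}\bigr)\,d\mu(x),
\end{equation}
where $W_{2,L}$ is the Wasserstein distance of a leaf $L$. For a general foliation, the disintegrations in foliated charts patch together to Radon measures $\mu_x,\nu_x$ on $\Lf_x$, determined up to a common positive factor. To a Riemannian manifold $L$ with two Radon measures $\alpha,\beta$ we attach, in Definition \ref{def:mean-cost}, a \emph{mean cost} $\Wm_{2,L}^2(\alpha,\beta)\in[0,+\infty]$. Its definition involves no ambient space and no base point. It is invariant under isometries and under multiplying $\alpha$ and $\beta$ by the same constant, and it equals $W_{2,L}^2(\alpha,\beta)$ for probability measures.

\begin{maintheorem}\label{main:A}
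Let $\F$ be any $C^1$ foliation of any Riemannian manifold $X$, and let $\mu,\nu\in\mathscr P(X)$. A foliated plan exists if and only if $\mu$ and $\nu$ are compatible, and then
\[
W_{2,\F}^2(\mu,\nu)=\int_X \Wm_{2,\Lf_x}^2(\mu_x,\nu_x)\,d\mu(x)\quad\text{in }[0,+\infty].
\]
For compatible measures, an optimal foliated plan exists under either of the following conditions:
\begin{enumerate}
\item[(a)] $\F$ is Borel;
\item[(b)] bounded subsets of leaves are totally bounded for $\dL$, as happens when $X$ is complete or $\dim\F=1$.
\end{enumerate}
On the other hand, there is a smooth foliation of a $3$-manifold by surfaces, with compactly supported $\mu$ and $\nu$, for which the cost is finite and is not attained.
\end{maintheorem}

For Borel foliations the formula reduces to \eqref{eq:LPR}. In general it says that the cost is determined by the leaves with their conditional measures, regardless of how they are fitted together. The proof is based on an entropic partial transport problem whose optimality equations are a contraction in the supremum norm. They therefore have the same solution whether they are solved on $X$ or on one leaf at a time.

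We turn to the dynamical cost of \cite{LPR26},
\[
\mathcal W_{2,\F}^2(\mu_0,\mu_1):=\inf\int_0^1\!\!\int_X\|v_t\|^2\,d\mu_t\,dt,
\]
where the infimum runs over solutions of the continuity equation from $\mu_0$ to $\mu_1$ with velocity tangent to $\F$. For a leaf $L$, let $\partial L$ be the set of points added by its metric completion. Let $b(x)\in(0,+\infty]$ be the distance from $x$ to $\partial\Lf_x$, and put
\[
\widehat d(x,y):=\min\{\dL(x,y),\,b(x)+b(y)\}.
\]

\begin{maintheorem}\label{main:B}
Let $\F$ be any $C^1$ foliation of any Riemannian manifold $X$. For all $\mu_0,\mu_1\in\mathscr P_2(X)$,
\[
\mathcal W_{2,\F}^2(\mu_0,\mu_1)=\inf_{\gamma\in\Pi(\mu_0,\mu_1)}\int\widehat d^{\,2}\,d\gamma .
\]
The identity $\mathcal W_{2,\F}=W_{2,\F}$ holds on $\mathscr P_2(X)$ if and only if the disjoint union of the sets $\partial L$, over all leaves $L$, has at most one point.
\end{maintheorem}

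If $X$ is complete this union is empty, so Theorem \ref{main:B} contains the Benamou-Brenier formula of \cite{LPR26}.

\medskip
\noindent\emph{Related work.} The closest result is \cite{LPR26}, which extends earlier work on product spaces \cite{PP23,CHSW25}. Two parts of Theorem \ref{main:A} are included only for completeness. The criterion for the existence of a plan follows at once from the coupling theorem for countable equivalence relations of Khezeli \cite{Khe17} and Jaffe \cite{Jaf22}, which goes back to Thorisson \cite{Tho96}. Attainment on complete manifolds already follows from the lower semicontinuity of $\dL$ proved in \cite{LPR26}.

Costs per unit volume between stationary random measures were studied by Huesmann and Sturm \cite{HS13}, Huesmann \cite{Hue16}, and Huesmann and Wachtel \cite{HW26}. In that theory optimal equivariant couplings exist, and they or their costs are recovered from large bounded regions when the symmetry group is Euclidean or satisfies an amenability condition. We assume neither stationarity nor amenability.

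Our use of a positive temperature to single out the right solution on a non-amenable space follows the treatment of matchings in sparse graphs by Bordenave, Lelarge and Salez \cite{BLS13}, which refines a locality theorem of Elek and Lippner \cite{EL10}. Equations of the form \eqref{eq:fixed}, and contraction arguments for them, are known in matching theory \cite{Men15} and in unbalanced transport \cite{CPSV18}. Averaging along an intrinsic random walk is used for unimodular spaces in \cite{Khe23}. Shortcuts through a boundary, as in $\widehat d$, appear in the work of Figalli and Gigli \cite{FG10} and of Profeta and Sturm \cite{PS20}. Erbar and Meglioli \cite{EM24} gave a dynamical formulation of the Figalli-Gigli distance on Euclidean domains, with curves of varying mass. In Theorem \ref{main:B} the mass stays equal to one and the velocity is constrained.

\medskip
Section \ref{sec:static} constructs the leafwise measures and the mean cost. Theorem \ref{main:A} is the combination of Proposition \ref{prop:plans}, Theorem \ref{thm:decomposition}, Corollary \ref{cor:attainment} and Example \ref{ex:nonattainment}. Section \ref{sec:dynamic} treats the continuity equation and proves Theorem \ref{main:B}.

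\section{Monge-Kantorovich problem}\label{sec:static}

Manifolds are connected, Hausdorff, second countable and without boundary. The foliation has dimension $k$ and codimension $\ell$. Each leaf carries its own topology and the induced metric, which make it a locally compact length space. For every $C^1$ foliation, the function $\dL$ and the set $E$ are Borel \cite[Lemma 2.9]{LPR26}.

Let $\B^k$ denote the open unit ball. Fix foliated charts $\phi_i:V_i\to2\B^k\times2\B^\ell$, $i\in\N$, such that the sets $U_i:=\phi_i^{-1}(\B^k\times\B^\ell)$ cover $X$. Put $T:=\N\times\B^\ell$, and $\xi(t,a):=\phi_i^{-1}(a,z)$ for $t=(i,z)\in T$ and $|a|\le1$. Given $x\in X$, use the first $U_i$ containing it to write $x=\xi(q(x),a(x))$. The maps $q$ and $a$ are Borel, and we call the fibers of $q$ \emph{cells}. A leafwise curve joining two different plaques of $U_i$ has to leave $V_i$. Hence, for some $\eps_i>0$,
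\begin{equation}\label{eq:sep}
\text{different plaques of $U_i$ are at $\dL$-distance at least $\eps_i$.}
\end{equation}
In particular, a compact subset of a leaf meets finitely many cells.

Write $s\sim t$ if $\xi(s,0)$ and $\xi(t,0)$ lie in the same leaf. This is a Borel equivalence relation on $T$ with countable classes. By the Feldman-Moore theorem \cite{FM77}, its classes are the orbits of a countable group $\{g_1,g_2,\dots\}$ of Borel automorphisms. The Borel maps $x\mapsto\xi(g_jq(x),a)$, with $a$ rational, enumerate a dense subset of $\Lf_x$.

\begin{proposition}\label{prop:plans}
Two finite measures $\mu,\nu$ on $X$ are the marginals of a measure on $E$ if and only if they are compatible.
\end{proposition}

\begin{proof}
Necessity holds because $\mathbf 1_A(x)=\mathbf 1_A(y)$ on $E$ for saturated $A$. Conversely, $q_*\mu$ and $q_*\nu$ agree on the $\sim$-invariant Borel sets. For a countable Borel equivalence relation, this implies that they have a coupling concentrated on the relation \cite[Theorem $1'$]{Khe17}, \cite[Theorem 3.18]{Jaf22}. Disintegrate $\mu$ and $\nu$ along $q$, and integrate $\mu^{[t]}\otimes\nu^{[s]}$ against this coupling.
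\end{proof}

To handle incomplete leaves we use a truncated form of the quasihyperbolic metric \cite{GP76}. A leaf is locally compact, hence open in its completion, so $b_1:=\min\{1,b\}$ is positive and $1$-Lipschitz on it. Let $d^*\ge\dL$ be the distance on each leaf given by the length $\int\|\dot\omega\|/b_1(\omega)\,dt$. It induces the leaf topology and equals $\dL$ on complete leaves.

\begin{lemma}\label{lem:boundary}
Let $K_j\subset\operatorname{int}K_{j+1}$ be compact sets exhausting $X$.
\begin{enumerate}
\item[(i)] The $d^*$-bounded subsets of a leaf are relatively compact in it.
\item[(ii)] A sequence in a leaf $L$ that converges to a point of $\partial L$ eventually leaves every $K_j$. In particular, the leaves are complete if $X$ is.
\item[(iii)] $b(x)=\sup_j\dL(x,X\setminus K_j)$.
\item[(iv)] The functions $b$ and $d^*$ are Borel on $X$ and $E$, respectively.
\end{enumerate}
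\end{lemma}

\begin{proof}
(i) The function $\log b_1$ is $1$-Lipschitz for $d^*$. A $d^*$-Cauchy sequence is therefore $\dL$-Cauchy with $b$ bounded below, and converges in the leaf. In a complete locally compact length space, closed balls are compact \cite[Section 2.5]{BBI01}.

(ii) Otherwise a subsequence converges in $X$ to a point of some $U_i$. Being $\dL$-Cauchy, it eventually lies in one plaque of $U_i$, by \eqref{eq:sep}. It then converges in that plaque, a contradiction.

(iii) By (ii), $\dL(x,X\setminus K_j)\le b(x)$. If $r<b(x)$, then $b_1$ is bounded below on the leafwise ball of radius $r$ about $x$. This ball is thus $d^*$-bounded, and lies in some $K_j$ by (i).

(iv) The distance in (iii) can be computed on the dense subset of $\Lf_x$ enumerated above, so $b$ is Borel. Moreover,
\[
d^*(x,y)=\inf\sum_{i=1}^N\frac{\dL(x_{i-1},x_i)}{b_1(x_i)-\dL(x_{i-1},x_i)},
\]
over chains $x=x_0,\dots,x_N=y$ with positive denominators. Indeed, each term is at least $d^*(x_{i-1},x_i)$, and on fine subdivisions of a curve the sum tends to its $d^*$-length. By continuity, the intermediate points can be taken in the same dense subset.
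\end{proof}

Fix compatible $\mu,\nu\in\mathscr P(X)$ and put $\lambda:=\mu+\nu$. Conditional measures on leaves are classical (compare \cite{Lin06}), and we construct them in the form we need. The null sets of $\tau:=\sum_j2^{-j}(g_j)_*q_*\lambda$ are preserved by all $g_j$. Hence there is a Radon-Nikodym cocycle \cite[Section 8]{KM04}, that is, a positive Borel function $\Delta$ on the relation $\sim$ such that $\Delta(t,s)\Delta(s,s')=\Delta(t,s')$ and
\begin{equation}\label{eq:MT}
\int\sum_{s\sim t}f(s,t)\,d\tau(t)=\int\sum_{s\sim t}f(t,s)\Delta(t,s)\,d\tau(t)
\end{equation}
for all Borel $f\ge0$. By Theorem \ref{thm:dis}, each $m\in\{\mu,\nu\}$ can be written as $\int m^t\,d\tau(t)$, where $m^t$ is a Borel family of finite measures, possibly zero, carried by the cells $q^{-1}(t)$. Define
\[
m_t:=\sum_{s\sim t}\Delta(t,s)\,m^s,\qquad m_x:=m_{q(x)},\qquad\lambda_x:=\mu_x+\nu_x,
\]
and write $\Delta(x,y):=\Delta(q(x),q(y))$. Then $m_x$ is a Radon measure on $\Lf_x$, it is nonzero for $m$-almost every $x$, and $m_x=\Delta(x,y)m_y$ on $E$. Applying \eqref{eq:MT} to $f(t,s)=\int F\,d(m^t\otimes m'^{\,s})$, for Borel $F\ge0$, gives
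\begin{equation}\label{eq:exchange}
m(dx)\,m'_x(dy)=\Delta(x,y)\,m'(dy)\,m_y(dx),\qquad m,m'\in\{\mu,\nu,\lambda\}.
\end{equation}
``Almost every leaf'' will mean outside a saturated $\lambda$-null Borel set. If $m(N)=0$, then $m^s(N)=0$ for $\tau$-almost every $s$. Therefore
\begin{equation}\label{eq:null}
m(N)=0\quad\Longrightarrow\quad m_x(N)=0\ \text{ on almost every leaf.}
\end{equation}

\begin{lemma}\label{lem:fibers}
Let $p$ be a Borel map from $X$ to a standard Borel space, each of whose fibers lies in a leaf. For $\lambda$-almost every $x$, the restriction of $\lambda_x$ to the fiber through $x$ is a finite multiple of $\lambda^{[p(x)]}$. On almost every leaf, all fibers of $p$ have finite $\lambda_x$-measure.
\end{lemma}

\begin{proof}
Take $m=m'=\lambda$ in \eqref{eq:exchange}, restrict both $\sigma$-finite measures to $\{p(x)=p(y)\}$, and disintegrate along $p$. For almost every $z$, with $C:=p^{-1}(z)$, we get
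\[
\lambda^{[z]}(dx)\,\lambda_x(dy)=\Delta(x,y)\,\lambda^{[z]}(dy)\,\lambda_y(dx)\quad\text{on }C\times C.
\]
Fix any $o\in C$ and divide by $\Delta(x,o)$. This gives $\lambda^{[z]}\otimes\lambda_o|_C=\lambda_o|_C\otimes\lambda^{[z]}$. Evaluating the first factor on a cell of positive $\lambda^{[z]}$-measure proves the first claim. The union of the fibers of infinite measure is thus a $\lambda$-null Borel set. By \eqref{eq:null}, it is $\lambda_x$-null on almost every leaf, so it contains no fiber there.
\end{proof}

\begin{remark}
Up to a common factor and a null set, $(\mu_x,\nu_x)$ does not depend on the choices made. Indeed, $\sim$ is covered by the graphs of countably many Borel involutions $g$ \cite{FM77}. Apply Lemma \ref{lem:fibers}, for both constructions, to the maps $p$ that merge the cells of $t$ and $gt$. For almost every $x$, the two versions of $\lambda_x$ charge the cell of $x$ and are proportional on its union with any other cell. Finally, $\mu_x=(d\mu/d\lambda)\lambda_x$ on almost every leaf.
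\end{remark}

We now define the mean cost. Let $L$ be a single Riemannian manifold, with distances $\dL$ and $d^*$, and let $\alpha,\beta$ be Radon measures on it. For a continuous symmetric $c:L\times L\to[0,+\infty)$, an integer $r\ge1$ and a Radon measure $m$, put
\[
\kappa^m_{c,r}(x,y):=\frac{\mathbf 1_{\{c(x,y)<r\}}}{m\{c(x,\cdot)<r\}+m\{c(y,\cdot)<r\}},
\]
with the value $0$ if the denominator is $0$ or $+\infty$. This kernel is symmetric, homogeneous of degree $-1$ in $m$, and satisfies $\int\kappa^m_{c,r}(x,y)\,dm(y)\le1$. Thus
\[
P_mf(x):=f(x)+\sum_{r\ge1}2^{-r}\int\kappa^m_{d^*,r}(x,y)\bigl(f(y)-f(x)\bigr)\,dm(y)
\]
is a Markov operator. If $m\ne0$ and the averages $\frac1N\sum_{j=0}^{N-1}P_m^jf$ converge $m$-almost everywhere to a constant, we call that constant the \emph{mean} $M_m(f)$.

For $n\in\N$, set $K:=e^{n(r-c)}\kappa^{\alpha+\beta}_{c,r}$ and consider the equations
\begin{equation}\label{eq:fixed}
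u(x)=\frac1{1+\int K(x,y)v(y)\,d\beta(y)},\qquad v(y)=\frac1{1+\int K(x,y)u(x)\,d\alpha(x)} .
\end{equation}
The right-hand sides define a self-map of the set of pairs of Borel functions with values in $[(1+e^{nr})^{-1},1]$. It is a contraction for the supremum distance between logarithms, because the integrals are at most $e^{nr}$ and the derivative of $\log(1+e^z)$ is at most $e^{nr}/(1+e^{nr})$ for $z\le nr$. So \eqref{eq:fixed} has a unique solution $(u_n,v_n)$ in this set, obtained by iteration from $(1,1)$.

\begin{definition}[Mean cost]\label{def:mean-cost}
Put
\[
\T_{c,r}(\alpha,\beta):=\lim_{n\to\infty}\Bigl(r+\frac1nM_\alpha(\log u_n)+\frac1nM_\beta(\log v_n)\Bigr),
\]
with the value $+\infty$ if one of the means or the limit does not exist, and let $\T_c:=\sup_r(\T_{c,r})_+$. For a strictly increasing sequence $\mathbf s=(s_j)$ of positive integers, let
\[
c_{\mathbf s}:=\dL^2+\sum_{j\ge1}\min\{1,(d^*-s_j)_+\}.
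\]
The mean cost is $\Wm^2_{2,L}(\alpha,\beta):=\inf_{\mathbf s}\T_{c_{\mathbf s}}(\alpha,\beta)$.
\end{definition}

By homogeneity, none of these quantities changes when $\alpha$ and $\beta$ are multiplied by the same constant. Under conditions (a) or (b) of Theorem \ref{main:A} the infimum can be dropped, and the mean cost is simply $\T_{\dL^2}$ (Corollary \ref{cor:attainment}).

We return to $X$. A symmetric Borel function $c:E\to[0,+\infty)$ is an \emph{admissible cost} if it is continuous on $L\times L$ for every leaf $L$ and if, on almost every leaf,
\begin{equation}\label{eq:proper}
\lambda_x\bigl\{y:\min_{z\in C}c(z,y)<r\bigr\}<+\infty\quad\text{for all compact $C\subset\Lf_x$ and all $r$.}
\end{equation}
Since $c_{\mathbf s}<r$ implies $d^*<s_r+1$, Lemma \ref{lem:boundary} shows that $c_{\mathbf s}$ is admissible, with \eqref{eq:proper} valid on every leaf. For an admissible $c$ we write
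\[
C_r(\mu,\nu):=\inf_{\gamma\in\Pi_\F(\mu,\nu)}\int\min\{c,r\}\,d\gamma .
\]
The next three lemmas justify the three limits in Definition \ref{def:mean-cost}.

\begin{lemma}\label{lem:mean}
Let $m\in\{\mu,\nu\}$ and let $f$ be a bounded Borel function on $X$. Then $M_{m_x}(f)$ exists on almost every leaf, is a Borel function of $x$ constant on leaves, and satisfies $\int_AM_{m_x}(f)\,d\mu(x)=\int_Af\,dm$ for every saturated Borel set $A$.
\end{lemma}

\begin{proof}
Define $Pf(x):=P_{m_x}f(x)$. On each leaf, $P$ acts as $P_{m_o}$ for any point $o$ of that leaf. By \eqref{eq:exchange} and homogeneity, the finite measure
\[
\theta(dx,dy):=\sum_r2^{-r}\kappa^{m_x}_{d^*,r}(x,y)\,m(dx)\,m_x(dy)
\]
is symmetric. Hence $P$ preserves $m$, and for bounded $\varphi$,
\[
\int\varphi(\varphi-P\varphi)\,dm=\frac12\int\bigl(\varphi(x)-\varphi(y)\bigr)^2\,d\theta .
\]
By Hopf's ergodic theorem for Markov operators with an invariant probability \cite{Kre85}, the averages of $P^jf$ converge $m$-almost everywhere to a bounded $f^*$ with $Pf^*=f^*$. Thus $f^*(x)=f^*(y)$ for $\theta$-almost every $(x,y)$. Since $d^*$-balls have finite measure, $\theta$ is equivalent to $m(dx)m_x(dy)$. Together with \eqref{eq:null}, this shows that $M_{m_x}(f)=f^*(x)$ for $m$-almost every $x$.

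The existence and the value of $M_{m_x}(f)$ depend only on the leaf. They are Borel in $x$, being determined by essential suprema and infima of Borel functions with respect to $m_x$. As $P$ commutes with multiplication by $\mathbf 1_A$, we have $\int_Af^*\,dm=\int_Af\,dm$. By compatibility, $m$ and $\mu$ give the same integral to Borel functions that are constant on leaves.
\end{proof}

\begin{lemma}\label{lem:entropy}
Fix an admissible cost $c$ and an integer $r$. Let $u_n,v_n$ be the functions on $X$ obtained by solving \eqref{eq:fixed} on each leaf with $(\alpha,\beta)=(\mu_x,\nu_x)$, and put
\[
S_n(\mu,\nu):=-\frac1n\Bigl(\int\log u_n\,d\mu+\int\log v_n\,d\nu\Bigr).
\]
Then $S_n\to r-C_r$, and $S_n\le S_{n'}+2/n$ whenever $n\le n'$.
\end{lemma}

\begin{proof}
The functions $u_n,v_n$ are Borel, as limits of the iterates. Put $h:=(r-c)_+$. By \eqref{eq:exchange} and homogeneity,
\begin{equation}\label{eq:rho}
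\rho(dx,dy):=\kappa^{\lambda_x}_{c,r}(x,y)\,\mu(dx)\,\nu_x(dy)=\kappa^{\lambda_y}_{c,r}(x,y)\,\nu(dy)\,\mu_y(dx).
\end{equation}
Its total mass $|\rho|$ is at most $1$. Let $\mathcal G$ be the set of measures $f\rho$, with $f\ge0$ bounded, whose marginals are at most $\mu$ and $\nu$.

\smallskip
\noindent\emph{Step 1: $\sup_{\gamma\in\mathcal G}\int h\,d\gamma=r-C_r$.} The parts of $\mu$ and $\nu$ left over by an element of $\mathcal G$ are compatible. By Proposition \ref{prop:plans}, that element is dominated by a foliated plan. This gives the inequality $\le$.

For the converse we use a block approximation, as in \cite{CDPS17}. Let $(x,y)$ have law $\gamma\in\Pi_\F(\mu,\nu)$. Subdivide each cell by the dyadic cubes of side $2^{-N}$ in the coordinate $a$. Given $(x,y)$, draw $y_N$ from the normalized restriction of $\nu^{q(y)}$ to the piece containing $y$, which almost surely has positive mass. Then $y_N$ has law $\nu$, so the law $\gamma_N$ of $(x,y_N)$ is a foliated plan. Since $y_N\to y$ in the leaf, $\int h\,d\gamma_N\to\int h\,d\gamma$. Since $\nu^{q(y)}\ll\nu_x$ on $E$, we have $\gamma_N\ll\mu(dx)\nu_x(dy)$. By \eqref{eq:proper}, the kernel in \eqref{eq:rho} is positive almost everywhere on $\{c<r\}$ for the latter measure. So the restriction of $\gamma_N$ to $\{c<r\}$ has a density with respect to $\rho$, and truncating this density gives the inequality $\ge$.

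\smallskip
\noindent\emph{Step 2: the regularized problem.} Let $\eta(z):=z\log z-z+1\ge0$. If $\gamma=f\rho\in\mathcal G$ has marginals $(1-\bar u)\mu$ and $(1-\bar v)\nu$, put
\[
H(\gamma):=\int\eta(f)\,d\rho+\int\eta(\bar u)\,d\mu+\int\eta(\bar v)\,d\nu\in[0,+\infty).
\]
By Step 1, the numbers $\Phi_n:=\sup_{\mathcal G}\bigl(\int h\,d\gamma-H(\gamma)/n\bigr)$ increase to $r-C_r$.

Let $f_n(x,y):=u_n(x)v_n(y)e^{nh(x,y)}$. By \eqref{eq:fixed} and \eqref{eq:rho}, the measure $f_n\rho$ has marginals $(1-u_n)\mu$ and $(1-v_n)\nu$, so it belongs to $\mathcal G$. Apply the inequality $z\log w\le\eta(z)+w-1$ to the pairs $(f,f_n)$, $(\bar u,u_n)$ and $(\bar v,v_n)$. Integrating against $\rho$, $\mu$ and $\nu$ and adding, we obtain
\[
n\int h\,d\gamma-nS_n\le H(\gamma)-|\rho|-|f_n\rho|,
\]
with equality for $\gamma=f_n\rho$. Hence $\Phi_n=S_n-(|\rho|+|f_n\rho|)/n$, so that $\Phi_n\le S_n\le\Phi_n+2/n$. Both claims follow.
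\end{proof}

\begin{lemma}\label{lem:compact}
For every admissible cost $c$, the infimum of $\int c\,d\gamma$ over $\Pi_\F(\mu,\nu)$ is attained and equals $\sup_rC_r(\mu,\nu)$.
\end{lemma}

\begin{proof}
The sets $E_J:=\{(x,y):q(y)=g_jq(x)\text{ for some }j\le J\}$ increase to $E$.

\smallskip
\noindent\emph{Step 1: tightness along the leaves.} We claim that, for each $r$,
\begin{equation}\label{eq:tight}
\lim_{J\to\infty}\ \sup_{\gamma\in\Pi_\F(\mu,\nu)}\gamma\bigl(\{c<r\}\setminus E_J\bigr)=0 .
\end{equation}
For a foliated plan $\gamma$ and a Borel function $F\ge0$ on $T\times X$, \eqref{eq:MT} gives
\[
\int F(q(x),y)\,d\gamma\le\int\sum_{s\sim q(y)}F(s,y)\,d\nu(y)=\iint F(t,y)\,d\nu_t(y)\,d\tau(t).
\]
Let $N_t$ be the set of points $y$ in the leaf of $\xi(t,0)$ with $\min_{|a|\le1}c(\xi(t,a),y)<r$. Let $N_t^J$ be $N_t$ with the cells of $g_1t,\dots,g_Jt$ removed, and let $T_R:=\{t:\nu_t(N_t)\le R\}$. Then
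\[
\gamma\bigl(\{c<r\}\setminus E_J\bigr)\le q_*\mu(T\setminus T_R)+\int_{T_R}\nu_t(N_t^J)\,d\tau(t).
\]
The last term tends to $0$ as $J\to\infty$, by dominated convergence. The first tends to $0$ as $R\to\infty$, by \eqref{eq:proper}. This proves \eqref{eq:tight}.

\smallskip
\noindent\emph{Step 2: change of topology.} Let $G_j(t)$ be the function $(a,a')\mapsto c(\xi(t,a),\xi(g_jt,a'))$. Then $G_j$ is a Borel map from $T$ to the separable Banach space of continuous functions on $\{|a|\le1,\,|a'|\le1\}$. Countably many Borel maps into Polish spaces can be made continuous by passing to a finer Polish topology with the same Borel sets \cite[Theorem 13.11]{Kec95}. Do this on $X$ for $q$, $a$, and all $g_j\circ q$ and $G_j\circ q$. Each set $\{q(y)=g_jq(x)\}$ is then closed, and $c(x,y)=G_j(q(x))(a(x),a(y))$ is continuous on it. So $E_J$ is closed and $c$ is continuous on $E_J$. By Prokhorov's theorem, $\Pi(\mu,\nu)$ is narrowly compact for the new topology.

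\smallskip
\noindent\emph{Step 3: passage to the limit.} Every foliated plan has cost at least $C:=\sup_rC_r$, so we may assume $C<+\infty$. Choose foliated plans $\gamma_i$ with $\int\min\{c,i\}\,d\gamma_i\le C+1/i$. For $i\ge r$ we have $\gamma_i(c\ge r)\le(C+1)/r$. With \eqref{eq:tight}, this gives $e_J:=\limsup_i\gamma_i(E_J^c)\to0$. Let $\gamma\in\Pi(\mu,\nu)$ be a subsequential limit. As $E_J$ is closed, $\gamma(E_J^c)\le e_J$, so $\gamma$ is foliated. Extend $\min\{c,r\}$ from $E_J$ to a continuous function with values in $[0,r]$. Testing the convergence against this function yields
\[
\int\min\{c,r\}\,d\gamma\le C+2re_J .
\]
Let $J\to\infty$ and then $r\to\infty$.
\end{proof}

\begin{proposition}\label{prop:admissible}
For every admissible cost $c$,
\[
\min_{\gamma\in\Pi_\F(\mu,\nu)}\int c\,d\gamma=\int_X\T_c(\mu_x,\nu_x)\,d\mu(x).
\]
\end{proposition}

\begin{proof}
Fix $r$. By Lemma \ref{lem:mean}, the functions
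\[
\sigma_n(x):=-\frac1n\bigl(M_{\mu_x}(\log u_n)+M_{\nu_x}(\log v_n)\bigr)\in[0,2r+2]
\]
are defined on almost every leaf and are constant on leaves. Let $A$ be a saturated Borel set with $\mu(A)>0$. The normalized restrictions $\mu^A,\nu^A$ are compatible, and on $A$ they have the same leafwise measures as $\mu,\nu$. Hence $\int_A\sigma_n\,d\mu=\mu(A)S_n(\mu^A,\nu^A)$. Since $A$ is arbitrary, Lemma \ref{lem:entropy} gives $\sigma_n\le\sigma_{n'}+2/n$ almost everywhere for $n\le n'$. So $\sigma_n$ converges almost everywhere, and by dominated convergence
\[
\int_A\T_{c,r}(\mu_x,\nu_x)\,d\mu(x)=\mu(A)\,C_r(\mu^A,\nu^A).
\]
Varying $A$ again, we see that $\T_{c,r}(\mu_x,\nu_x)$ is almost everywhere nonnegative and nondecreasing in $r$. Take $A=X$, and conclude by monotone convergence and Lemma \ref{lem:compact}.
\end{proof}

The cost $\dL^2$ need not be admissible. The penalties in Definition \ref{def:mean-cost} overcome this.

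\begin{theorem}\label{thm:decomposition}
For all compatible $\mu,\nu\in\mathscr P(X)$, the function $w(x):=\Wm^2_{2,\Lf_x}(\mu_x,\nu_x)$ is universally measurable, and $W^2_{2,\F}(\mu,\nu)=\int w\,d\mu$.
\end{theorem}

\begin{proof}
The function $\min\{c_{\mathbf s},r\}$, and hence $\T_{c_{\mathbf s},r}$, depends only on $(s_1,\dots,s_r)$. So there are only countably many functions $x\mapsto\T_{c_{\mathbf s},r}(\mu_x,\nu_x)$. They are the coordinates of a Borel map $\Theta:X\to[-\infty,+\infty]^\N$ that is constant on leaves. We have $\T_{c_{\mathbf s}}(\mu_x,\nu_x)=\Psi(\Theta(x),\mathbf s)$ for a Borel function $\Psi\ge0$. By \cite[Propositions 7.47 and 7.50]{BS78}, the function $\inf_{\mathbf s}\Psi(z,\mathbf s)$ is universally measurable, and for each $\eps>0$ it is attained up to $\eps$ by a universally measurable choice $\mathbf s(z)$. After a change on a $\Theta_*\mu$-null set, this choice is Borel.

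The cost $c(x,y):=c_{\mathbf s(\Theta(x))}(x,y)$ is Borel and coincides with a single $c_{\mathbf s}$ on each leaf, so it is admissible. Since $c\ge\dL^2$, Proposition \ref{prop:admissible} gives
\[
W^2_{2,\F}(\mu,\nu)\le\int\T_c(\mu_x,\nu_x)\,d\mu\le\int w\,d\mu+\eps .
\]
Conversely, let $\gamma\in\Pi_\F(\mu,\nu)$. As $d^*$ is finite on $E$, we can choose $\mathbf s$ with $\gamma(d^*>s_j)\le2^{-j}\eps$ for all $j$. By the same proposition,
\[
\int w\,d\mu\le\int\T_{c_{\mathbf s}}(\mu_x,\nu_x)\,d\mu\le\int c_{\mathbf s}\,d\gamma\le\int\dL^2\,d\gamma+\eps .\qedhere
\]
\end{proof}

\begin{remark}
If $\mu$ and $\nu$ are carried by one leaf $L$, then $\tau$ is atomic and $(\mu_x,\nu_x)=(\mu,\nu)/\tau(\{q(x)\})$ on $L$. Theorem \ref{thm:decomposition} then says that $\Wm_{2,L}=W_{2,L}$ on probability measures. If $\F$ is Borel, Lemma \ref{lem:fibers} with $p=\pi$ shows that $\lambda_x$ is proportional to $\mu^{[\pi(x)]}+\nu^{[\pi(x)]}$. Multiplying by $d\mu/d\lambda$ and $d\nu/d\lambda$, we see that Theorem \ref{thm:decomposition} becomes \eqref{eq:LPR}.
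\end{remark}

\begin{corollary}\label{cor:attainment}
Assume (a) or (b) of Theorem \ref{main:A}, and let $\mu,\nu\in\mathscr P(X)$ be compatible. Then an optimal foliated plan exists, and $\Wm^2_{2,\Lf_x}(\mu_x,\nu_x)=\T_{\dL^2}(\mu_x,\nu_x)$ for $\mu$-almost every $x$.
\end{corollary}

\begin{proof}
We show that on almost every leaf $\lambda_x$ is finite on bounded sets, so that $\dL^2$ is admissible. Under (a), this is Lemma \ref{lem:fibers} with $p=\pi$.

Assume (b). For $n\in\N$, define $p_n:X\to T\sqcup X$ as follows. Let $p_n(x)$ be the first term $t=(i,z)$ of the sequence $(g_jq(x))_j$ such that $i\le n$ and $\dL(x,\xi(t,0))<n$. If there is none, let $p_n(x):=x$. Let $B$ be a bounded subset of a leaf. For large $n$, the first alternative holds on all of $B$. The $n$-neighborhood of $B$ is totally bounded, so by \eqref{eq:sep} it meets finitely many plaques of $U_1,\dots,U_n$. Hence $B$ meets finitely many fibers of $p_n$. On almost every leaf, the fibers of all the $p_n$ have finite measure, by Lemma \ref{lem:fibers}.

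Attainment now follows from Lemma \ref{lem:compact}. Apply Proposition \ref{prop:admissible} and Theorem \ref{thm:decomposition} to $\mu^A,\nu^A$. They show that the two functions in the statement have the same integral over every saturated Borel set $A$. Both agree almost everywhere with Borel functions constant on leaves, so they are almost everywhere equal.
\end{proof}

Condition (b) holds for complete $X$, by Lemma \ref{lem:boundary}(i) and (ii). It holds for $k=1$ because the leaves are then isometric to circles or intervals. We close with two examples. The first shows why the mean cost cannot be defined by minimizing over all couplings on the leaf.

\begin{example}\label{ex:tree}
Let $B$ be a closed surface made of two small pieces of genus two joined by a long neck. Choose a point $o_i$ in each piece, and let $\Lambda$ be the distance between $o_1$ and $o_2$. Let $\widetilde B$ be a regular cover with deck group the free group $F_2$, such that both generators are represented by loops of length at most $1$ at each $o_i$. The preimage of $o_i$ is the vertex set of a $4$-regular tree with edges of length at most $1$. Let $N_i$ be its counting measure.

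Embed $F_2$ in $SO(3)$ and foliate the compact manifold $X:=(\widetilde B\times SO(3))/F_2$ by copies of $\widetilde B$. Let $m_i$ be the Haar probability on the fiber over $o_i$, and put
\[
\mu:=\tfrac23m_1+\tfrac13m_2,\qquad\nu:=\tfrac13m_1+\tfrac23m_2 .
\]
Holonomy preserves Haar measure. So $\mu,\nu$ are compatible, and $(\mu_x,\nu_x)$ is proportional to $(2N_1+N_2,\,N_1+2N_2)$.

The tree has a two-to-one self-map that moves each vertex by at most one edge. To build it, fix a root and send it to itself. Proceeding outwards, give each vertex its missing preimages among its children, and send the unused children to themselves. This map pushes $N_i$ to $2N_i$, so $\mu_x$ and $\nu_x$ have a coupling with all displacements at most $1$. However, every foliated plan moves mass at least $1/3$ between the two fibers, so $W^2_{2,\F}(\mu,\nu)\ge\Lambda^2/3$.
\end{example}

\begin{example}[No optimal plan]\label{ex:nonattainment}
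Let $B$ be $\mathbb C$ with the closed ray $\{-it:t\ge0\}$ and the points $i/j$, $j\ge1$, removed. Choose summable $p_j>0$ such that $1,p_1,p_2,\dots$ are linearly independent over $\mathbb Q$. The form
\[
\vartheta:=\frac1{2\pi}\sum_jp_j\,d\arg(\zeta-i/j)
\]
is smooth and closed on $B$. Give $X:=B\times\R/\mathbb Z$ the metric $|d\zeta|^2+(dz-\vartheta)^2$ and the foliation $dz=\vartheta$. Leafwise curves are the lifts of curves $\omega$ in $B$. A lift has the same length as $\omega$ and changes $z$ by $\int_\omega\vartheta$.

Let $\mu$ and $\nu$ be the Lebesgue measures on the circles over $-1$ and $1$. Each curve from $-1$ to $1$ in $B$ induces a rotation between these circles, hence a foliated plan. Such curves can have length arbitrarily close to $2$, so $W^2_{2,\F}(\mu,\nu)\le4$.

We claim that $\dL(x,y)>2$ for all $x$ over $-1$ and $y$ over $1$. Let $\omega$ be the projection of a leafwise curve from $x$ to $y$, and let $\omega_0$ be the broken line from $-1$ to $1$ through $2i$. Let $n_j$ be the winding number about $i/j$ of the loop $\omega\,\omega_0^{-1}$. The loop avoids the closed ray, so $n_j=0$ for large $j$. Since $\int_\omega\vartheta-\int_{\omega_0}\vartheta=\sum_jp_jn_j$, linear independence shows that $(n_j)$ depends only on $(x,y)$. Fix $j$ with $n_j=0$. A curve contained in $\{\operatorname{Im}\zeta<1/j\}$ would have $n_j=1$. Hence $\omega$ reaches height $1/j$, and $\dL(x,y)\ge2\sqrt{1+j^{-2}}>2$.

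Every foliated plan therefore has cost greater than $4$, while $W^2_{2,\F}(\mu,\nu)=4$.
\end{example}

\section{Benamou-Brenier formulation}\label{sec:dynamic}

We keep the definition of \cite{LPR26}. Here $\mathscr P_2(X)$ is the set of probability measures with finite second moment for the distance of $X$.

\begin{definition}
The set $\operatorname{CE}_\F(\mu_0,\mu_1)$ consists of pairs $(\mu_t,v_t)$ of the following kind. The curve $\mu_t\in\mathscr P_2(X)$, $t\in[0,1]$, is narrowly continuous and joins $\mu_0$ to $\mu_1$. The vector field $v$ is Borel and tangent to $\F$ almost everywhere for $\mu_t\,dt$. The action $\mathcal A(\mu,v):=\int_0^1\int\|v_t\|^2\,d\mu_t\,dt$ is finite, and
\begin{equation}\label{eq:CE}
\int_0^1\!\!\int_X\bigl(\partial_t\varphi+\langle\nabla\varphi,v_t\rangle\bigr)\,d\mu_t\,dt=0\quad\text{for all }\varphi\in C_c^\infty((0,1)\times X).
\end{equation}
The cost $\mathcal W^2_{2,\F}(\mu_0,\mu_1)$ is the infimum of $\mathcal A$ on this set, with $\inf\varnothing=+\infty$.
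\end{definition}

The proof in \cite{LPR26} transfers \eqref{eq:CE} to Euclidean space by a closed isometric embedding, which requires completeness. We follow the same scheme, but embed the one-point compactification instead.

Let $e:X\to\R^{N-1}$ be a smooth embedding, and let $(\chi_j)$ be a smooth locally finite partition of unity with compact supports. Choose $a_j>0$ so that the map $a_j\chi_j\cdot(1,e)$ and its differential have norm at most $2^{-j}$, and put
\[
\iota:=\sum_ja_j\chi_j\cdot(1,e):X\to\R^N\setminus\{0\}.
\]
Then $\|d\iota\|\le1$ and $\iota\to0$ at infinity. It is a smooth embedding, because $e$ is recovered on dividing by the first coordinate. Thus $X^+:=\iota(X)\cup\{0\}$ is the one-point compactification of $X$.

\begin{lemma}\label{lem:lower}
For each $(\mu_t,v_t)\in\operatorname{CE}_\F(\mu_0,\mu_1)$ there is $\gamma\in\Pi(\mu_0,\mu_1)$ with $\int\widehat d^{\,2}\,d\gamma\le\mathcal A(\mu,v)$.
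\end{lemma}

\begin{proof}
\emph{Step 1: the equation in $\R^N$.} Put $\tilde\mu_t:=\iota_*\mu_t$ and $\tilde v_t\circ\iota:=d\iota(v_t)$, with $\tilde v_t:=0$ off $\iota(X)$. Let $\chi:[0,+\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,+\infty)$. The maps $\iota_\eps:=\chi(|\iota|/\eps)\,\iota$ have compact support and uniformly bounded differentials. Near any given point they coincide with $\iota$ for small $\eps$.

Given $\psi\in C_c^\infty((0,1)\times\R^N)$, use $\psi(t,\iota_\eps(x))-\psi(t,0)$ in \eqref{eq:CE}. The second term contributes nothing, since $\mu_t(X)=1$. Letting $\eps\to0$, dominated convergence shows that $(\tilde\mu_t,\tilde v_t)$ solves the continuity equation in $\R^N$. Its action is finite.

\smallskip
\noindent\emph{Step 2: trajectories.} By the superposition principle \cite[Theorem 8.2.1]{AGS08}, there is a random absolutely continuous curve $\tilde\omega$ such that $\tilde\omega(t)$ has law $\tilde\mu_t$ for every $t$, and $\tilde\omega'(t)=\tilde v_t(\tilde\omega(t))$ for almost every $t$. Almost surely $\tilde\omega(t)\in\iota(X)$ at all rational times, so $\tilde\omega$ stays in the closed set $X^+$. The relatively open set $I:=\{t:\tilde\omega(t)\neq0\}$ contains $0$ and $1$.

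On $I$, the curve $\omega:=\iota^{-1}\circ\tilde\omega$ is locally absolutely continuous with $\dot\omega=v_t(\omega)$. By Fubini's theorem, almost surely $\dot\omega$ is tangent to $\F$ at almost every time. Its transverse coordinates are then locally constant, so $\omega$ stays in one leaf on each component of $I$.

If $I=[0,1]$, the length of $\omega$ is at least $\dL(\omega(0),\omega(1))$. Otherwise $0$ and $1$ lie in different components, on each of which $\omega$ leaves every compact subset of $X$. By Lemma \ref{lem:boundary}(iii), the length is then at least $b(\omega(0))+b(\omega(1))$. In both cases,
\[
\widehat d^{\,2}(\omega(0),\omega(1))\le\int_I\|v_t(\omega(t))\|^2\,dt .
\]
Take expectations, and let $\gamma$ be the law of $(\omega(0),\omega(1))$.
\end{proof}

For the converse, each $\mu_t$ must be a probability measure on $X$, although trajectories may pass through infinity. We arrange this by randomizing the time of passage.

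\begin{lemma}\label{lem:upper}
For $\mu_0,\mu_1\in\mathscr P_2(X)$ and $\gamma\in\Pi(\mu_0,\mu_1)$, we have $\mathcal W^2_{2,\F}(\mu_0,\mu_1)\le\int\widehat d^{\,2}\,d\gamma$.
\end{lemma}

\begin{proof}
Assume the integral is finite, fix $\eps\in(0,1)$, and identify $X$ with $\iota(X)\subset X^+$.

\smallskip
\noindent\emph{Step 1: selection of curves.} For $(x,y)$ with $\Lambda:=\widehat d(x,y)+\eps<+\infty$, consider the pairs $(\omega,t_*)\in C([0,1];X^+)\times(0,1)$ such that $\omega(0)=x$, $\omega(1)=y$, $\omega(t)\in X$ for $t\ne t_*$, and
\begin{equation}\label{eq:lip}
\dL(\omega(t),\omega(t'))\le\Lambda|t-t'|\quad\text{if }t,t'<t_*\text{ or }t,t'>t_* .
\end{equation}
Such a pair exists. If $\widehat d(x,y)=\dL(x,y)$, take an almost minimizing leafwise curve of constant speed. Otherwise, join $x$ to a point of $\partial\Lf_x$ by a curve of length less than $b(x)+\eps/2$, obtained by concatenating short curves along a rapidly converging sequence. Do the same for $y$. Run through the first curve and then backwards through the second, at constant speed. The result is continuous in $X^+$, by Lemma \ref{lem:boundary}(ii).

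The set of such $(x,y,\omega,t_*)$ is Borel. Indeed, for each $j$, the condition that $\omega(t)\in X$ whenever $|t-t_*|\ge1/j$ is open. Moreover, \eqref{eq:lip} need only be checked at rational times, because by Lemma \ref{lem:boundary}(ii) a $\dL$-Cauchy sequence that converges in $X$ converges in its leaf. By the Jankov-von Neumann theorem \cite[Theorem 18.1]{Kec95}, we can choose $(\omega,t_*)$ as a $\gamma$-measurable function of $(x,y)$.

\smallskip
\noindent\emph{Step 2: the solution.} Let $(x,y)$ have law $\gamma$, let $s$ be independent and uniform on $[0,\eps]$, and put
\[
Y_t:=\omega\bigl(t+s\,t(1-t)\bigr).
\]
For fixed $t$, the argument equals $t_*$ for at most one value of $s$. So $Y_t\in X$ almost surely, and the laws $\mu_t$ of $Y_t$ form a narrowly continuous curve in $\mathscr P(X)$ from $\mu_0$ to $\mu_1$. As $Y_t$ is within distance $\Lambda$ of $x$ or of $y$, we have $\mu_t\in\mathscr P_2(X)$.

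For almost every $t$, the velocity $\dot Y_t$ is tangent to $\F$ and has norm at most $(1+\eps)\Lambda$. With $t$ uniform on $(0,1)$, let $v_t(z)\in T_z\Lf_z$ be the conditional expectation of $\dot Y_t$ given $t$ and $Y_t=z$. Extend $\varphi\in C_c^\infty((0,1)\times X)$ by zero to $X^+$. Then $t\mapsto\varphi(t,Y_t)$ is Lipschitz and vanishes at both ends. Integrating its derivative and taking expectations gives \eqref{eq:CE}. By Jensen's inequality,
\[
\mathcal A(\mu,v)\le(1+\eps)^2\int(\widehat d+\eps)^2\,d\gamma .
\]
Let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main:B}]
The formula follows from Lemmas \ref{lem:lower} and \ref{lem:upper}. Testing it on Dirac masses, we see that $\mathcal W_{2,\F}=W_{2,\F}$ if and only if $\widehat d=\dL$.

Suppose that the leaves have at most one boundary point in total. If $b(x)+b(y)<+\infty$, then $x$ and $y$ lie in the same leaf, and the triangle inequality through that point gives $\dL(x,y)\le b(x)+b(y)$. So $\widehat d=\dL$.

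Suppose instead that there are two different boundary points, of the same leaf or of different leaves. Let $x_n$ and $y_n$ converge to them. Then $\widehat d(x_n,y_n)\to0$, whereas $\liminf_n\dL(x_n,y_n)>0$.
\end{proof}

\begin{example}
Foliate open subsets of $\R^2$ by horizontal segments. In the strip $\R\times(0,1)$ all leaves are complete. In $\R^2\setminus([0,+\infty)\times\{0\})$ the leaves have exactly one boundary point in total. Both manifolds are incomplete, and the Benamou-Brenier formula holds on both.

In $\R^2\setminus\{0\}$, each of the two half-axes has a boundary point, and the formula fails. For the Dirac masses at $(-1,0)$ and $(1,0)$ we get $\mathcal W^2_{2,\F}=4$, although no foliated plan exists. Thus, on an incomplete manifold, a solution of the foliated continuity equation can carry mass from one leaf to another.
\end{example}

\end{document}
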